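# A Square-Root Law for Priority Based Synchronization in On/Off Games with Conflict Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Learning in games can be accelerated by letting uncoupled agents move together. If each of $n$ agents is coupled with up to $\Delta$ agents, the standard simulation based on this idea can take order $\Delta$ rounds per sweep, that is, per $n$ asynchronous updates. We show that far fewer rounds suffice when the dense couplings come from constraints. We consider games in which each agent is on or off, conflicting pairs of agents cannot be on together, and each utility depends on at most $D$ other agents. We give a priority based protocol that uses only local messages. From any feasible profile and at any noise level, it reproduces the asynchronous trajectory with high probability in $\sqrt{D\Delta}$ rounds per sweep, up to polylogarithmic factors. With a shared one-bit termination signal the reproduction is exact, so the limiting distribution and the stochastically stable states are preserved. Conversely, even without utility coupling, every protocol with only local messages needs $\sqrt{\Delta}/\ln^6\Delta$ rounds in the worst case to reproduce the distribution after one sweep. For bounded $D$, the exponent $1/2$ is therefore optimal for such protocols.

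## I. Introduction

Many multi-agent coordination problems are solved by designing a game and letting the agents follow a noisy best response rule such as log-linear learning [2]. The outcome is usually described by the stochastically stable states [3]. These rules update one agent at a time, and uncoordinated simultaneous updates can change the outcome [4]. Koochakzadeh and Yazıcıoğlu [1] let the agents that intend to move compete through random priorities, so that only uncoupled agents move together. They proved that this preserves the stochastically stable states and demonstrated the gain in speed by simulation. Their work raises two questions: how large a gain can be guaranteed, and whether the number of coupled agents is what limits it.

Results on parallel sampling give a baseline. If each update waits for all earlier updates of coupled agents, $T$ sweeps take $O(\Delta T+\log n)$ rounds [5]. The factor $\Delta$ disappears under a Lipschitz condition [5] or a bound on the influence matrix [6]. Under conflict constraints on a regular graph, these conditions require each agent to turn on with probability $O(1/\Delta)$. Learning at low noise is the opposite regime, since an agent that benefits from turning on does so with probability close to one. For the special case of matchings, Miao and Yin [7] simulate the dynamics in parallel depth $\tilde O(\min\{d,m^{1/3},\sqrt v\})$ on a graph with $v$ nodes, $m$ edges and maximum degree $d$.

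In this paper, we separate the two sources of coupling in [1], utilities and feasible actions, for games with on/off actions and pairwise conflicts. Theorem III.6 shows that a sweep takes $\sqrt{D\Delta}$ rounds up to polylogarithmic factors, where $D$ counts only the utility couplings. It holds for every conflict graph, noise level and feasible initial profile, and it does not require a potential function or fast mixing. Theorem III.7 shows that, for bounded $D$, no protocol with only local messages can reproduce the asynchronous process with a smaller exponent of $\Delta$. Games in which an agent switches directly between two active actions, such as the mobile coverage game in [1], are not covered.

The protocol combines two known devices. One is to recompute a guessed trajectory repeatedly with fixed randomness, as in Liu and Yin [6]. The other is the parallel greedy rule for independent sets, analyzed in [8], [9] for the case where no agent ever turns off. We also use the balance between spreading and blocking that underlies [10]–[12]. The main new steps are to guess only when agents are unblocked or their payoffs may change, and to bound the length of priority competitions among agents that keep being unblocked.

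Section II introduces the model. Section III gives the protocol, its analysis and the lower bound. Section IV applies the results to link activation, and Section V closes the paper.

## II. Preliminaries

### A. Graphs and Games

Let $I=\{1,\dots,n\}$ be the set of agents, and let $G$ and $H$ be undirected graphs on $I$. We write $N[i]$ for $i$ together with its neighbors in $G$, and $H(i)$ for the neighbors of $i$ in $H$.

**Definition** *(On/Off Game with Conflicts)*: Each agent has the actions $0$ (off) and $1$ (on). Its feasible set $C_i(a)$ is $\{0\}$ if another agent of $N[i]$ is on, and $\{0,1\}$ otherwise. Its utility $U_i:\{0,1\}^n\to\mathbb R$ depends only on $a_i$ and the actions in $H(i)$. A profile is *feasible* if no two neighbors in $G$ are both on.

The sets $S_i=N[i]\cup H(i)$ are valid coupling functions in the sense of [1]. Throughout, we assume
$$|H(i)|\le D,\qquad |S_i|\le\Delta,\qquad 1\le D\le\Delta,\qquad 2\le\Delta\le n .$$
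In one *round*, each agent may send a message to the agents in $S_i$ and change its action.

### B. Asynchronous Learning

At each step, one agent $i$ is chosen uniformly. If it is off and may turn on, it does so with probability $p_i(a)$. If it is on, it turns off with probability $q_i(a)$. The functions $p_i,q_i$ are arbitrary, except that they depend only on the actions in $H(i)$. For log-linear learning with noise $\epsilon$,
$$p_i(a)=1-q_i(a)=\Big(1+e^{-(U_i(1,a_{-i})-U_i(0,a_{-i}))/\epsilon}\Big)^{-1}.$$
Binary log-linear learning and Metropolis learning are also included. Let $P_\epsilon$ be the transition matrix on feasible profiles. If it has a unique stationary distribution $\mu_\epsilon$ for each $\epsilon>0$, a profile $a$ is *stochastically stable* when $\lim_{\epsilon\to0^+}\mu_\epsilon(a)>0$.

We use the continuous-time form of this process. Let $f_i(a)=p_i(a)$ if all agents of $N[i]$ are off, and $f_i(a)=0$ otherwise.

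**Algorithm 1** (Asynchronous learning)

1. Each agent has an on-clock and an off-clock. These are independent Poisson processes of rate one, and each ring carries an independent uniform mark in $(0,1)$.
2. An on-ring of $i$ at time $t$ is accepted if its mark is at most $f_i(a(t^-))$. An off-ring is accepted if its mark is at most $q_i(a(t^-))$.
3. The action of $i$ is given by its latest accepted ring, or is $a_i(0)$ if there is none.

Denote the resulting trajectory by $a^*(t)$. Its generator is $n(P_\epsilon-\mathrm{Id})$, so $a^*(t)$ is the profile after a Poisson number of steps with mean $nt$. One unit of time is a *sweep*.

### C. Counting Rings

We use the following consequence of the multivariate Mecke equation [13, Ch. 4].

**(M)** Condition on the rings up to a stopping time. Fix a later interval of length $T$, agents $i_1,\dots,i_k$ and numbers $b_1,\dots,b_k\in[0,1]$. Let $Z$ count the time-ordered $k$-tuples of on-rings in the interval whose $l$-th ring belongs to $i_l$ and has mark at most $b_l$. Let $V\ge0$ be a function of the rings whose expectation is at most $\bar V$ whenever $k$ such rings are inserted at fixed times with fixed marks. Then
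$$\mathbb E[ZV]\le b_1\cdots b_k\,\frac{T^k}{k!}\,\bar V .$$

## III. Main Results

### A. Proposed Synchronization

An agent can be blocked quickly, since any conflicting agent may turn on. It can only be unblocked slowly, since one particular agent must turn off. We therefore take the unblocking times from a guess and resolve the blocking by priorities.

Time is divided into windows of length
$$h\le \eta/\sqrt{D\Delta}, \tag{1}$$
where $\eta\le1/8$ is specified in (5). Each window is shifted to $[0,h]$.

**Definition** *(Spells and Bids)*: Let $g(t)$ be a guessed trajectory. Agent $i$ starts a new *spell* at time $0$, at every ring of an agent in $H(i)$, and whenever the last on-agent of $N[i]$ turns off in $g$. A spell $x$ that starts at time $\rho_x$ has *rate* $b_x=f_i(g(\rho_x))$ and is in force until the next spell of $i$ starts.

An on-ring of $i$ at time $t$ is a *bid* if its mark is at most the rate of the spell $x$ in force at $t^-$. Its *rivals* are the bids of the agents in $N[i]$ during $(\rho_x,t)$.

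**Algorithm 2** (Synchronous execution of one window)

*Input:* a feasible $a(0)$, a number of passes $\bar m$, and a number of priority rounds $R$.

1. Each agent samples its rings in $[0,h]$ and sends their times and its action to $S_i$. Set $a^0(t)\equiv a(0)$.
2. For $m=1,\dots,\bar m$, perform a *pass* with the guess $g=a^{m-1}$:
   - Each agent announces its bids.
   - In each of $R$ *priority rounds*, a pending bid is accepted if all its rivals have been rejected. It is rejected if one of its rivals has been accepted.
   - An off-ring of $i$ at time $t$ is accepted if its mark is at most $q_i(g(t^-))$.
   - Each agent announces its accepted rings. These define $a^m$ as in line 3 of Alg. 1.
3. Agents with $a_i^{\bar m}(h)=0$ turn off. In the next round the others turn on. If $a^{\bar m}(h)$ is infeasible, the agents involved in a conflict are switched off in the first of these two rounds and stay off.

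As in [1], only agents that intend to move compete. Here the priority is the time stamp, and it is kept until the bid is settled. Apart from the time stamps, a message contains a constant number of bits per ring of its sender.

Each priority round settles the earliest pending bid. In the lemmas below, $a^m$ denotes the trajectory obtained when all priority rounds are run to completion.

A spell $x$ of agent $i$ is *open* at time $t$ if it is in force and no bid of $N[i]$ has been accepted in $(\rho_x,t]$. Let $r_i(t)$ be the rate of the open spell of $i$, or zero if there is none. An on-ring is accepted exactly when its mark is at most $r_i(t^-)$. At a ring, spells close first and new spells start afterwards. In every pass, what happens up to time $t$ depends only on the rings up to time $t$.

### B. Relating the Trajectories under Algs. 1 and 2

We first show that few passes are needed.

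**Lemma III.1.** *(a) If $a^{m-1}$ agrees with $a^*$ before some ring, then $a^m$ agrees with $a^*$ up to and including that ring. (b) $\Pr(a^m\ne a^*)\le n2^{-m}$.*

*Proof:* (a) Consider the pass whose guess is $a^*$, and denote its open rates by $r_i^*$. We show by induction over the rings that $r^*_i(t)=f_i(a^*(t))$. If this holds before a ring, the ring has the same outcome as in Alg. 1. If $i$ starts a spell at this ring, the identity holds afterwards by definition. Otherwise $p_i$ is unchanged and $N[i]$ has not just become entirely off. Both sides then drop to zero if an on-ring of $N[i]$ is accepted, and both are unchanged if not.

Hence this pass returns $a^*$. The outcome of a ring depends on the guess only at earlier times, which proves (a).

(b) Call a ring *wrong* in pass $m$ if its outcome differs from that in Alg. 1. In pass $0$, no ring is accepted. Let $A_m$ and $B_m$ be the expected numbers of wrong on-rings and off-rings in pass $m$. For this pass, put
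$$e_i=|r_i-r_i^*|,\qquad c_i=\min(r_i,r_i^*),\qquad Y=\sum_i e_i .$$
Then $Y(0)=0$ and $A_m=\mathbb E\int_0^hY(t)\,dt$.

First consider the closing of spells. At rate $c_i$, agent $i$ has an on-ring accepted in both processes, and $Y$ falls by $\sum_{j\in N[i]}e_j$. At rate $e_i$, it has an on-ring accepted in only one, and $Y$ rises by at most $\sum_{j\in N[i]}c_j$. Conflicts are symmetric, so the resulting drift is at most
$$\sum_i\sum_{j\in N[i]}(e_ic_j-c_ie_j)=0 .$$

Next, suppose that agent $j$ starts a spell at time $t$ in at least one of the two processes. This raises $Y$ by at most one. If $a^{m-1}$ and $a^*$ agree on $S_j$ at $t^-$ and at $t$, then both processes start a spell with the same rate, and $Y$ does not rise. So each rise can be charged to a wrong ring of pass $m-1$ that belongs to $S_j$ and occurs no later than $t$.

A given ring belongs to $S_j$ for at most $\Delta$ agents $j$. Each of them starts spells in the two processes at total rate at most $2D+2\le4D$. At its own time, an on-ring starts spells for at most $D$ agents and an off-ring for at most $\Delta$ agents. Therefore
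$$A_m\le h\big[4D\Delta h\,(A_{m-1}+B_{m-1})+DA_{m-1}+\Delta B_{m-1}\big].$$
An off-ring of $j$ can be wrong only after a wrong ring of pass $m-1$ in $H(j)$. Hence
$$B_m\le Dh\,(A_{m-1}+B_{m-1}).$$

Let $E_m=A_m+\sqrt{\Delta/D}\,B_m$. By (1), the two inequalities give $E_m\le(4\eta^2+2\eta)E_{m-1}\le E_{m-1}/2$. Also $E_0\le nh(1+\sqrt{\Delta/D})\le n$. Markov's inequality completes the proof. ∎

### C. Number of Priority Rounds

Fix a pass. For spells $x,y$, write $x\sim y$, and call them *adjacent*, if their agents are equal or conflicting. We say that $x$ *rings* when its agent has an on-ring with mark at most $b_x$, whether or not $x$ is in force. We need two properties of spells.

**(S1)** A spell is open on a single interval that begins at its start. If $x$ is open at $t^-$ and rings at $t$, then no spell $y\sim x$ with $\rho_y<t$ is open at $t$ or later.

**(S2)** Given the past, the expected number of future spells in the window that are adjacent to a given spell is at most $3D\Delta h+kD$, even if $k$ on-rings are inserted at fixed times.

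Property (S1) is immediate. For (S2), each agent starts spells at rate at most $2D$ because of rings in $H(i)$. It starts spells at rate at most one because the last on-agent of $N[i]$ turns off. Each inserted on-ring directly starts at most $D$ spells and leaves these rate bounds intact.

**Definition** *(Chain)*: A *chain* of length $L$ consists of spells $x_1\sim x_2\sim\dots\sim x_L$ and times $t_1<\dots<t_L$ in the window such that:

1. $x_l$ rings at $t_l$;
2. $x_{l+1}$ is open at $t_l^-$ for $l<L$;
3. $x_l$ is open at $t_l^-$ for odd $l$.

**Lemma III.2.** *If a bid is settled in priority round $r$, there is a chain of length at least $r$.*

*Proof:* By induction on its time, we show that such a chain ends with the bid and has odd length exactly when the bid is accepted. A bid without rivals is a chain of length one.

Any other accepted bid has a rival that was rejected in round $r-1$. The spell of the bid is open from its start until the bid, so the chain of this rival can be extended.

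For a rejected bid, take its earliest accepted rival. That rival was settled in round $r-1$ or later, and the spell of the bid is open just before it. So its chain can be extended. ∎

To count chains, we grow them forward in time.

**Definition** *(Prefixes)*: A *prefix* is a list of spells $x_1,\dots,x_l$ together with the times of the steps that produced it. Its *tail* is $x_{l-1}$, its *head* is $x_l$, and its *weight* is $w=b_{x_{l-1}}b_{x_l}$. The *position* of $x_i$ is $i$.

Every pair $x_1\sim x_2$ is a prefix, born at $\max(\rho_{x_1},\rho_{x_2})$. At a time $t\le h$ after its birth, a prefix can make a *step* that appends a spell $y$, provided that:

1. the tail rings at $t$ and the head is open at $t^-$;
2. the tail is open at $t^-$ if its position is odd;
3. $y$ is adjacent to the head and is open at $\max(t,\rho_y)$.

The resulting *child* is born at $\max(t,\rho_y)$. A prefix may have many children.

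A chain of length $L$ gives a line of descent with $L-2$ steps. For each prefix on this line, the tail and then the head ring after its birth.

In the next two lemmas we fix a prefix $Q_0$ of weight $w_0$. Time is measured from its birth, and expectations are conditional on the rings up to its birth.

A newly started spell can influence where a chain goes next. Hence we cannot assume that a chain meets new spells at their average frequency. Instead, we bound all the continuations that were available before the new spell started.

Fix $\sigma>0$. Call $Q_0$ or one of its descendants *regular* if every spell appended after $Q_0$ started before the step that appended it, and no later than $\sigma$. Let $Q$ be regular, with tail $y_{-1}$ and head $y_0$. A *$j$-route* of $Q$ at time $t$ is a sequence $y_0\sim y_1\sim\dots\sim y_j$ of spells that started by $\sigma$, are open at $t$, and satisfy
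$$y_{i'}\not\sim y_i\quad\text{if } i\ge-1,\ i'\ge i+2,\text{ and } y_i \text{ has odd position}. \tag{2}$$
Positions continue those of $Q$. The weight of the route is $b_{y_{-1}}b_{y_0}\cdots b_{y_j}$. Let $W_j(t)$ be the total weight of the $j$-routes of all regular prefixes born by time $t$.

By (S1), the spells appended in any $j$ regular steps from $Q$ after a time $t\ge\sigma$ form a $j$-route at time $t$.

**Lemma III.3.** *There is an absolute constant $C_0\ge1$ such that, for all $\tau>0$ and $j\ge0$,*
$$\mathbb E\,W_j(\sigma+\tau)\le C_0\,3^j\sqrt{j!}\;\tau^{-j}\,w_0 .$$

*Proof:* Each ring multiplies the number of regular prefixes by at most $1+\Delta$. By (2), routes have length $O(n)$. All sums below are therefore finite and integrable.

Consider a regular prefix of weight $w$ whose head is open. Let $u$ be the total rate of the open spells adjacent to its head. The prefix produces regular children of total weight at most $wu$ per unit time. By (S1), its head closes at rate at least $u$. Hence $\mathbb E\,W_0(t)\le w_0$ for all $t$, which settles $j=0$.

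Now let $j\ge1$ and $t>\sigma$. New routes arise only when children are born. A prefix $Q$ makes steps at rate at most $b_{y_{-1}}$. A $j$-route of a new child, preceded by $y_0$, was a $(j+1)$-route of $Q$ just before the step. Indeed, the only additional instances of (2) concern $y_{-1}$, and they follow from (S1). So $W_j$ gains weight at rate at most $W_{j+1}$.

A route is destroyed at rate at least its *hazard*, defined as the total rate of the open spells adjacent to one of $y_0,\dots,y_j$. Put $\nu=\lfloor j/2\rfloor$, with $0^0=1$. We claim that, for every $\kappa>0$, the $j$-routes of $Q$ with hazard at most $\kappa$ satisfy
$$\sum b_{y_1}\cdots b_{y_j}\le\kappa^j\nu^{-\nu}. \tag{3}$$

To see this, let $u_i$ be the total rate of the spells that extend $y_0,\dots,y_i$ to a route. Choose $y_1,\dots,y_j$ successively, with probabilities proportional to their rates. A given route is obtained with probability $\prod_{i<j}b_{y_{i+1}}/u_i$. If its hazard is at most $\kappa$, then every $u_i\le\kappa$.

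At least $\nu$ of $y_0,\dots,y_{j-1}$ have odd position. Their sets of extensions are disjoint by (2), so the corresponding $u_i$ sum to at most $\kappa$. The arithmetic–geometric mean inequality gives $\prod_{i<j}u_i\le\kappa^j\nu^{-\nu}$. The probabilities sum to at most one, and (3) follows.

All other routes are destroyed at rate greater than $\kappa$. Thus
$$\frac{d}{dt}\mathbb E W_j\le\mathbb E W_{j+1}-\kappa\,\mathbb E W_j+\kappa^{j+1}\nu^{-\nu}w_0 . \tag{4}$$

Let $s=t-\sigma$, $\gamma_j=3^{-j}/\sqrt{j!}$ and $\kappa_j=j+1+3\sqrt j$. Define
$$\Psi(s)=\sum_{j\ge1}\gamma_js^{j+1}\,\mathbb E W_j(\sigma+s),$$
and apply (4) with $\kappa=\kappa_j/s$. In the resulting bound on $\Psi'$, the coefficient of $\mathbb EW_j$ is at most
$$s^j\big(\gamma_{j-1}+(j+1)\gamma_j-\kappa_j\gamma_j\big)=0 .$$
Hence $\Psi'\le C_0w_0$, where
$$C_0=\sum_{j\ge1}\gamma_j\,\kappa_j^{j+1}\lfloor j/2\rfloor^{-\lfloor j/2\rfloor}.$$
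The series converges, since the $j$-th root of its $j$-th term tends to $\sqrt{2e}/3<1$. Since $\Psi(0)=0$, we obtain $\gamma_j\tau^{j+1}\,\mathbb EW_j(\sigma+\tau)\le C_0\tau w_0$. ∎

We now fix the parameters. Let $\Lambda=\lceil\log_2(5\Delta)\rceil$. Let $J$ be the least positive integer with $C_0\Lambda6^J/\sqrt{J!}\le1/5$, and set
$$\eta=\big(720\,C_0J^3(48J)^{3J}\big)^{-1}. \tag{5}$$
By the minimality of $J$, we have $J\log J=O(\log\Lambda)$. So both $\Lambda J$ and $1/\eta$ are at most $\Lambda^{O(1)}$.

**Lemma III.4.** *There is a set of descendants of $Q_0$, called exits, such that every line of $\Lambda J$ steps from $Q_0$ contains an exit, and the expected total weight of the exits is at most $w_0/2$.*

*Proof:* Let $s_k=2^k/(40\Delta)$, and call $(s_k,s_{k+1}]$ *phase* $k$ for $0\le k<\Lambda$. Since $s_\Lambda\ge h$, every step after time $s_0$ lies in a phase.

For a step in phase $k$, let $z$ be the maximum of $s_k/4$ and the starts of the spells appended by earlier steps from $Q_0$. The step is *abrupt* if its new spell starts after $z+s_k/(4J)$. An *exit* is the child produced by the first step of a line that is of one of these types:

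1. it occurs by time $s_0$;
2. it is abrupt;
3. it is not abrupt and is the $J$-th step of the line in its phase.

Each phase contains at most $J-1$ steps before the exit, which proves the first assertion.

By induction, if no earlier step is abrupt, the $l$-th step in phase $k$ either is abrupt or appends a spell that starts by
$$s_k/4+l\,s_k/(4J)\le s_k/2\qquad(l\le J). \tag{6}$$
We bound the three types in turn.

*Type 1.* The new spell is one of at most $\Delta$ spells in force at time $0$, or it starts later. By (M), (S2) and $Dh\le1/8$, the expected weight is at most
$$w_0s_0(\Delta+3D\Delta h+D)\le w_0/10 .$$

*Type 3.* Take $\sigma=\tau=s_k/2$. By (6), the last prefix of the line born by time $s_k$ is regular, and the next $J$ steps follow one of its $J$-routes at time $s_k$. The spells $y_{-1},\dots,y_{J-2}$ ring in order during phase $k$, and the exit has weight $b_{y_{J-1}}b_{y_J}$. By (M) and Lemma III.3, the expected weight in phase $k$ is at most
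$$\mathbb EW_J(s_k)\,\frac{s_k^J}{J!}\le\frac{C_06^J}{\sqrt{J!}}\,w_0 .$$
Summing over the phases gives at most $w_0/5$.

*Type 2.* Divide $[s_k/4,s_k/2]$ into $2J$ intervals of length $\tau=s_k/(8J)$. By (6), one of them, say $[\sigma,\sigma+\tau]$, lies in $[z,z+s_k/(4J)]$. All spells appended before the exit then start by $\sigma$, and the head of the exit starts after $\sigma+\tau$.

Consider the last prefix of the line born by time $\sigma+\tau$. It is regular. It reaches the exit in $j\le3J$ steps, because these steps lie in phases $k-2,k-1,k$. The first $j-1$ steps follow one of its $(j-1)$-routes at time $\sigma+\tau$. The spells $y_{-1},\dots,y_{j-2}$ ring in order within an interval of length $2s_k$. The last step appends a spell adjacent to $y_{j-1}$ that starts after $\sigma+\tau$.

For given $k$, $\sigma$ and $j$, it follows from (M), (S2) and Lemma III.3 that the expected weight is at most
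$$\mathbb EW_{j-1}(\sigma+\tau)\,\frac{(2s_k)^j}{j!}\,(3D\Delta h+jD)\le 6C_0s_k(48J)^{3J}(D\Delta h+JD)\,w_0 .$$
There are $2J$ values of $\sigma$ and $3J$ values of $j$. Only phases with $s_k<h$ contribute, and their values $s_k$ sum to at most $2h$. Since $D\Delta h^2\le\eta$ and $Dh\le\eta$, the total is at most
$$144\,C_0J^3(48J)^{3J}\eta\,w_0=w_0/5 .$$

The three bounds add up to $w_0/2$. ∎

**Lemma III.5.** *For every integer $q\ge1$, a pass has a pending bid after $q\Lambda J+1$ priority rounds with probability at most $n^42^{-q}$.*

*Proof:* Let $\mathcal E_0$ be the set of prefixes of length two, and let $\mathcal E_{l+1}$ consist of the exits of the members of $\mathcal E_l$. The number of rings $Z$ in the window is Poisson with mean $2nh\le n/4$, and there are at most $n(1+Z)$ spells. So $\mathcal E_0$ has expected weight at most $4n^4$. Applying Lemma III.4 at the birth of each prefix shows that $\mathcal E_q$ has expected weight at most $4n^42^{-q}$.

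By Lemma III.2, a pending bid implies a chain of length at least $q\Lambda J+2$. Its line of descent contains a member of $\mathcal E_q$, whose tail and head ring in order after its birth. By (M), this has probability at most $4n^42^{-q}h^2/2\le n^42^{-q}$. ∎

### D. Speed and Limiting Behavior

We can now combine the bounds on passes and on priority rounds.

**Theorem III.6.** *There is an absolute constant $c$ such that the following hold for every on/off game with conflicts, every update rule of Section II-B, and every feasible initial profile.*

*(a) Let $T\ge1$ and $0<\delta<1/2$. Using only messages between coupled agents, Alg. 2 computes the trajectory of Alg. 1 on $[0,T]$ with probability at least $1-\delta$ in*
$$O\big(T\sqrt{D\Delta}\,\log^c\!\Delta\;\log^2(nT/\delta)\big)$$
*rounds. On this event, the profile played after each window is that of Alg. 1.*

*(b) Suppose the agents also hear the logical OR of one bit from each agent in every round. Then Alg. 2 can be run without error in $O(\sqrt{D\Delta}\log^c\!\Delta\,\log^2n)$ expected rounds per sweep. The profiles played at the ends of the windows have the same stationary distributions as $P_\epsilon$. If $\mu_\epsilon$ is unique for each $\epsilon>0$, they converge to $\mu_\epsilon$ and have the same stochastically stable states.*

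*Proof:* (a) Split $[0,T]$ into $k=\lceil T\sqrt{D\Delta}/\eta\rceil$ equal windows. Take
$$\bar m=\lceil\log_2(2nk/\delta)\rceil,\qquad q=\lceil\log_2(2\bar mn^4k/\delta)\rceil,\qquad R=q\Lambda J+1 .$$
Suppose a window starts from the correct profile. By Lemma III.5, all its passes finish except with probability $\delta/(2k)$. By Lemma III.1(b), the last pass returns $a^*$ except with probability $\delta/(2k)$. A union bound over the windows gives the success probability. The number of rounds is $O(k\bar mR)$, which has the stated order.

(b) Take $h=\eta/\sqrt{D\Delta}$. Use the common bit to continue the priority rounds until no bid is pending, and to continue the passes until $a^m=a^{m-1}$. By Lemma III.1(a), this equality implies $a^m=a^*$, and it occurs within $Z+1$ passes if the window has $Z$ rings. So a window always takes $O((Z+1)^2)$ rounds.

By the argument in (a), a window takes $O(\Lambda J\log^2n)$ rounds except with probability $n^{-4}$. Since $\mathbb E(Z+1)^4=O(n^4)$, the Cauchy–Schwarz inequality shows that the exceptional event adds $O(1)$ to the expectation.

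The profiles at the ends of the windows form a Markov chain with matrix $e^{hn(P_\epsilon-\mathrm{Id})}$. This matrix has the same stationary distributions as $P_\epsilon$ and is aperiodic. The remaining assertions follow. ∎

### E. Optimality of the Square Root

A *local protocol* may use unbounded messages and computation, shared randomness, and full knowledge of the game. Each agent initially knows only its own action in the initial profile and communicates only with coupled agents. The protocol in Theorem III.6(a) is local.

**Theorem III.7.** *For infinitely many $\Delta$, there is an on/off potential game with conflicts, with $H$ empty and $n\le\Delta^3$, that has the following property under log-linear learning with any noise $0\le\epsilon\le1/(2\ln n)$. Any local protocol whose output is within total variation distance $1/3$ of $a^*(1)$, for every feasible initial profile, needs at least $\sqrt\Delta/\ln^6\Delta$ rounds.*

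*Proof:* For a large integer $M$, set
$$K=\lceil10\log_2M\rceil,\qquad K'=50K,\qquad \tau_0=(8MK')^{-1/2},\qquad F=\lceil10\ln M/\tau_0\rceil,$$
$$\tau_1=\frac1{4K(K'+1)F},\qquad X=\frac{10\ln M}{\tau_1},\qquad L=\lfloor M/X\rfloor .$$
Then $L=\Theta(\sqrt M/\log^{9/2}M)$, $M/L\ge X$, and $\tau_0,\tau_1=o(1/L)$.

*The game.* There are layers $0,\dots,L$, each with $M$ cells. Every cell has $K'$ *outputs*, and every cell outside layer $0$ has $K$ *inputs*. Inputs and outputs are called ports. The agents are attached to ports as follows.

- For each output of layer $\ell-1$ and each input of layer $\ell$, one *relay* is attached to both.
- Each cell outside layer $0$ has one *gate*, attached to all its ports.
- For each input and each output of the same cell, a group of $F$ *guards* is attached to both. Each input also has a *spare* group of $F$ guards attached to it alone.
- Each output of layer $0$ has one *plug*.

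Two agents conflict if they share a port and are not both guards. Gates have $U_i=-a_i$, and all other agents have $U_i=a_i$. The sum of the utilities is a potential. We have $\Delta=\Theta(M\log^2M)$ and $n\le M^3$, so $L\ge\sqrt\Delta/\ln^6\Delta$ for large $M$.

Initially the gates are on, and the guards and relays are off. The plugs are all on in the *quiet* profile and all off in the *active* profile.

It suffices to treat $\epsilon=0$, because the trajectories on $[0,1]$ differ with probability at most $2ne^{-1/\epsilon}\le2/n$. Each gate then turns off at its first off-ring, which *releases* its cell. Every other agent turns on at its first on-ring at which it is unblocked, and stays on.

An input is *taken* when one of its relays is on. Let $\mathcal A$ be the event that some cell of layer $L$ has all its inputs taken at time $1$. We show that $\mathcal A$ has probability $o(1)$ from the quiet profile and $1-o(1)$ from the active profile. Below, "w.h.p." means with probability $1-o(1)$.

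W.h.p., every guard group has an on-ring within $\tau_0$ after the release of its cell, since $e^{-F\tau_0}\le M^{-10}$. Because of the spare guards, an input can then be taken only within $\tau_0$ after that release.

*The quiet profile.* By Chernoff bounds, w.h.p. no layer has more than $4M\tau_0$ releases in any interval of length $2\tau_0$.

Consider a cell in a layer $\ell\ge2$, released at time $t$. Call one of its inputs *exposed* if a relay into it rings during $(t,t+\tau_0]$ and comes from a cell released in $[t-\tau_0,t+\tau_0]$. Given the release times, its inputs are exposed independently, each with probability at most $4M\tau_0\cdot K'\tau_0=1/2$. So w.h.p. every such cell has an unexposed input.

We show by induction over the layers that every cell outside layer $0$ has an input that is never taken. In layer $1$, the plugs block all relays. Now suppose a cell has such an input. The guards of this input are blocked only by the gate and by relays at the outputs. Hence, by time $\tau_0$ after the release, each output carries a guard or a relay that is on. Relays out of the cell can therefore turn on only within $\tau_0$ after its release.

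It follows that only exposed inputs can be taken in the next layer. This completes the induction, and $\mathcal A$ fails.

*The active profile.* Call an output *available* if no agent attached to it is on. Call a cell *slow* if none of its guards has an on-ring within $\tau_1$ after its release. Cells are slow with probability $e^{-1/4}>3/4$, independently of one another and of the release times. W.h.p., the following hold for all $1\le\ell,k\le L$.

1. At least $M/(10L)$ slow cells of layer $\ell$ are released in $\big(\frac{k-1}L,\frac{k-1/2}L\big]$.
2. At most $2M/L$ cells of layer $\ell$ are released in $\big(\frac{k-1}L-\tau_0,\frac kL\big]$.
3. At least $MK'/3$ plugs have no on-ring in $[0,1]$.
4. If a cell of layer $\ell$ is slow, and layer $\ell-1$ has at least $X$ available outputs throughout the time $\tau_1$ after its release, then all its inputs are taken during that time.

Items 1–3 follow from Chernoff bounds. For item 4, an input is taken at rate at least $X$ as long as these conditions hold, and $e^{-X\tau_1}=M^{-10}$.

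We show by induction that each layer $\ell<L$ has at least $X$ available outputs throughout $[\ell/L,1]$. For $\ell=0$, this follows from item 3, since at most $KM$ relays into layer $1$ turn on.

Assume the claim for layer $\ell-1$. The slow cells of item 1 with $k\ge\ell$ have all their inputs taken before any of their guards rings. Their guards are then blocked forever, so their outputs stay available until a relay uses them.

Let $\ell\le k<L$ and $u=k-\ell+1$. By time $k/L$, these cells have supplied at least $uK'M/(10L)=5uKM/L$ outputs. Each cell of layer $\ell+1$ admits at most $K$ relays, all within $\tau_0$ after its release. By item 2, at most $2(u+1)KM/L$ of the supplied outputs are used by time $(k+1)/L$. At least $KM/L\ge X$ remain, which completes the induction. Items 1 and 4 with $\ell=k=L$ now give $\mathcal A$.

*Conclusion of the proof.* The two initial profiles differ only at the plugs. The event $\mathcal A$ depends only on the relays into layer $L$, which are at distance at least $L$ from the plugs in $G$. After fewer than $L$ rounds, the outputs of these relays have the same joint distribution for both profiles. For one of the two profiles, the total variation error is therefore at least $1/2-o(1)$. ∎

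This bound concerns reproducing the learning process. It does not rule out faster protocols that preserve only its limiting behavior.

## IV. Example: Distributed Link Activation

Consider a network given by a simple graph with $v$ nodes, $m$ links and maximum degree $d\ge2$. Each link is an agent, and links that share a node conflict. An active link receives a fixed utility $\omega$. The feasible profiles are the matchings, and we can take $D=1$ and $\Delta\le2d-1$.

Log-linear learning in this game is the single-edge Glauber dynamics with activity $\lambda=e^{\omega/\epsilon}$. Miao and Yin [7, Thm. 1.1] proved that, for every fixed $\lambda$ and from any matching, it comes within total variation distance $\delta$ of its limit in $O_\lambda(m[\log^2v+\log(1/\delta)])$ steps.

**Corollary IV.1.** *For fixed $\lambda$, Alg. 2 brings the links from any matching to within total variation distance $\delta$ of the limiting distribution in $O_\lambda(\sqrt d\;\mathrm{polylog}(v/\delta))$ rounds.*

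*Proof:* Let $t_0$ be the number of steps needed for distance $\delta/3$. Choose $T\ge1$ with $mT\ge2t_0+8\ln(3/\delta)$, which is possible with $T=O_\lambda(\log^2v+\log(1/\delta))$. By a Chernoff bound, Alg. 1 makes at least $t_0$ steps by time $T$ except with probability $\delta/3$. Now apply Theorem III.6(a) with failure probability $\delta/3$. ∎

Each round can be evaluated in polylogarithmic parallel depth with polynomial work. So the trajectory can also be computed in depth $\tilde O(\sqrt d)$, compared with $\tilde O(\min\{d,m^{1/3},\sqrt v\})$ in [7, Thm. 1.2]. The algorithm of [7] has near-linear work, which we do not claim.

Theorem III.6 also applies to coverage by fixed sensors that can sleep or wake and must avoid interference. Let the utility of an active sensor be the value that it alone covers, minus its operating cost. Then $D$ counts only the sensors whose sensing regions overlap its own, while the possibly much larger interference neighborhood enters through $\sqrt\Delta$.

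## V. Conclusion

We determined the cost of synchronizing asynchronous learning in on/off games with pairwise conflicts and sparse utility couplings. A priority based protocol reproduces a sweep in $\sqrt{D\Delta}$ rounds, up to polylogarithmic factors, at every noise level and from every feasible profile. For bounded $D$, no local protocol achieves a smaller exponent of $\Delta$. The analysis relies on conflicts being symmetric and on turning off being always feasible. We do not know whether the same bound holds when agents move directly between active actions, or whether the dependence on $D$ is optimal.
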